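# The Price of Learning the Wall: Windows, Labels, and Unlabeled Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

The identification wall of a frozen predictor can be estimated from $K$ historical windows with $k$ labels each. Wang et al. (2026) obtain a $\sqrt N$ rate, $N=Kk$, when the margin exponent $\gamma$ exceeds $\gamma^\star=d/(2\alpha)$, and leave the remaining cases conditional or open. We determine the minimax risk for every $\gamma>0$ and every $K$ at most polynomial in $k$. We do so in a larger experiment, where each window's labels are chosen from $m\ge k$ unlabeled points. With $a=\alpha/(2\alpha+d)$, the risk has order
$$
N^{-1/2}+(k\log k)^{-(1+\gamma)/2}+\big(m^{-a}(\log k)^{a-1}\big)^{1+\gamma}.
$$
One batch of label requests attains this rate, and no sequential strategy improves it, even under exact stationarity across windows. The case $m=k$ settles the original problem below and at the threshold. For fixed $K$, a polynomially larger pool removes the threshold: every positive margin permits asymptotically normal $\sqrt N$ estimation in every dimension.

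## 1 Introduction

An operator who runs a frozen model on a drifting stream needs to know how far the truth has moved from its predictions. Unlabeled data from the current window cannot tell. Wang et al. (2026) therefore propose to learn the typical size of the drift from labeled history and to transfer it through a novelty index. They call the resulting quantity the covered wall.

Their main estimation result, Theorem 6.6, treats a fixed number of windows whose labeled points, the anchors, are selected completely at random (MCAR). It gives a $\sqrt N$ limit theorem for $\gamma>\gamma^\star$. Their lower bounds concern only $\gamma=0$ and depend on an unproved affinity estimate, gap (2c). The range $0<\gamma\le\gamma^\star$ is left open, although all their empirical proxies lie in it.

We ask: *how accurately can the wall be learned from a given number of windows, labels, and unlabeled points?* The answer has three parts.

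1. **What can be attained.** We label nested blocks of nearby points alongside a uniform sample. The dimension then affects the error only through the size of the unlabeled pool (Section 4.2).
2. **What cannot be improved.** We prove a matching lower bound, including logarithms, against all sequential strategies. The difficulty is that stationarity forces all windows to have exactly the same mean drift. We enforce this by feedback inside the prior, which makes gap (2c) unnecessary (Section 4.3).
3. **What each resource buys.** We give necessary and sufficient conditions on $(K,k,m)$ for the parametric rate (Section 5).

Section 2 reviews earlier work, and Section 3 fixes the setting. Three auxiliary lemmas are proved in the appendix.

## 2 Related Work

*Learning the Wall.* The model, the estimand, and the threshold $\gamma^\star$ are due to Wang et al. (2026). They multiply a residual by an estimated sign and control sign errors through the margin, as is done for optimal treatment values (Luedtke and van der Laan, 2016). We keep this device away from the crossing, in the augmented form of Robins et al. (1994). Placing moment-matched priors coherently on all windows is also their proposal.

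*Non-Smooth Functionals.* Polynomial approximation and moment matching for the absolute value come from Lepski et al. (1999) and Cai and Low (2011). Han et al. (2020) switch between a plug-in and a polynomial estimator and obtain the sharp $L_1$-norm rate on Besov balls with finite integrability index. Their lower bound does not cover Hölder balls. To reach the Hölder logarithm, our Lemma A.2 truncates a polynomial jointly in degree and spatial resolution. Vinayak et al. (2019) find the rate $(k\log K)^{-1/2}$ for learning a population of $K$ coins tossed $k$ times each, in a range where $K$ is much larger than $k$. Our middle term is its analogue under a margin and a stationarity constraint.

*Multilevel and Pool-Based Sampling.* Our telescoping over block sizes is multilevel Monte Carlo (Giles, 2008). Giles and Goda (2019) use it to estimate an expected maximum of conditional means at the parametric rate under margin-type assumptions. They may draw arbitrarily many responses at one covariate value. Here each point has one label and the pool is finite. Neighbors as substitutes for repeated queries appear in active classification (Hanneke and Yang, 2015).

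*Constrained Priors.* Wang et al. enforce stationarity through a permutation mixture, a type of law studied by Han and Niles-Weed (2024). Our sequential prior needs only a one-cell comparison. As in Audibert and Tsybakov (2007), we use a disconnected support to reconcile sign changes with a margin.

## 3 Setting, Protocol, and Conventions

*Windows and Pools.* We identify covariates with their embeddings in $\mathbb R^D$. The frozen prediction $\eta_0:\mathbb R^D\to[0,1]$ is a known Borel function. Window $j\le K$ has an unknown covariate law $p_j$, an unknown regression function $\eta_j$, and drift $g_j=\eta_j-\eta_0$. It supplies $m$ independent draws from $p_j$. Each draw $X$ has an observed novelty index $R=r_j(X)$ and one hidden label $Y\sim\mathrm{Bern}(\eta_j(X))$. All pairs $(X,Y)$ are independent.

*Strategies.* A strategy sees the pools and reveals at most $k\le m$ labels per window. It may be randomized and sequential. It is *one-batch* if its requests do not depend on any label. When $m=k$ all labels can be revealed, and this is the MCAR experiment.

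*Estimand.* The new window supplies an independent sample $\tilde R_1,\dots,\tilde R_M$ from its novelty law $\nu$. For a fixed compact interval $\mathcal J$ and the response curve $\Psi$ defined below,
$$
D_{\rm cov}=2\theta,\qquad \theta=\int\Psi_{\mathcal J}\,d\nu,\qquad \Psi_{\mathcal J}=\Psi\mathbf 1_{\mathcal J}.
$$

### 3.1 Standing Assumptions

We retain the assumption names of Wang et al. Write $\bar P$ and $\bar{\mathbb E}$ for the equal mixture of the windows, and $\bar\mu$ for its novelty law.

- **(A1), (A4)** *Stationarity and shape.* One nondecreasing $C_0$-Lipschitz function $\Psi$ satisfies $\mathbb E_{p_j}[\,|g_j(X)|\mid R\,]=\Psi(R)$ for every $j$.
- **(A2), (A6)** *Coverage.* On $\mathcal J$, the law $\bar\mu$ has density at least $c_0$, and $w=d\nu/d\bar\mu\le C_0$.
- **(A3)** *Smoothness and dimension.* For $x,x'\in\operatorname{supp}p_j$ and $0<h\le1$,
$$|\eta_j(x)-\eta_j(x')|\le L\|x-x'\|^\alpha,\qquad p_j(\mathrm{Ball}(x,h))\ge c_0h^d.$$
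This is the form of (A3) used in their Lemma C.11′.
- **(T), (Mgn$_\gamma$)** *Margin.* $\bar P(g=0)=0$, and $\bar P(|g|\le t)\le C_0t^\gamma$ for all $t>0$.

Throughout, $M\ge c_0N$, $1\le K\le k^\beta$ for a fixed $\beta$, and $k$ is sufficiently large. Let $\mathfrak R(K,k,m)$ be the infimum, over strategies and estimators, of the largest value of $\mathbb E|\hat D-D_{\rm cov}|$ under these assumptions.

*Notation.* Constants $c,C>0$ depend only on the fixed parameters above and may change between lines. We set $\operatorname{sign}0=1$ and
$$
\Lambda=\log k,\qquad a=\frac{\alpha}{2\alpha+d},\qquad
\varepsilon=\max\big\{(k\Lambda)^{-1/2},\ m^{-a}\Lambda^{a-1}\big\}.
$$
Divide $\mathcal J$ into $\lceil N^{2/3}\rceil$ equal bins. Put $\bar w=\nu(I)/\bar\mu(I)$ on bin $I$, and $\bar w=0$ outside $\mathcal J$.

## 4 The Boundary: What Labeled History Can Deliver

### 4.1 The Minimax Law

**Theorem 4.1 (Windows, labels, and pools).**

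*(i) Attainment. If $\gamma>0$, a one-batch strategy achieves*
$$\mathbb E|\hat D-D_{\rm cov}|\le C\big(N^{-1/2}+\varepsilon^{1+\gamma}\big).$$

*(ii) Normal limit. Put*
$$
V_N=4\,\bar{\mathbb E}\big[\bar w^2\eta(1-\eta)\big]+\frac{4k}{m}\,\bar{\mathbb E}\big[\bar w^2(|g|-\Psi)^2\big]+\frac{4N}{M}\operatorname{Var}_\nu(\Psi_{\mathcal J}).
$$
*If $\gamma>0$, $k\to\infty$, $\sqrt N\varepsilon^{1+\gamma}\to0$, and $\liminf V_N>0$, the strategy can be tuned so that*
$$\sqrt{N/V_N}\,(\hat D-D_{\rm cov})\Rightarrow\mathcal N(0,1).$$

*(iii) Lower bound. Suppose that $d<D$, that $c_0$ is small enough, and that $C_0$ is large enough. For every $\gamma\ge0$,*
$$\mathfrak R(K,k,m)\ge c\big(N^{-1/2}+\varepsilon^{1+\gamma}\big).$$
*This holds even when the $p_j$ and $\nu$ are known. If $\gamma<2\gamma^\star$, it holds with $\eta_0\equiv\frac12$.*

*(iv) No margin. If $\gamma=0$, then for every $\delta>0$,*
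$$\mathfrak R(K,k,m)\le\min\big\{C_\delta(\varepsilon+k^\delta N^{-1/2}),\ C(\Lambda\varepsilon+\Lambda^3N^{-1/2})\big\}.$$

For fixed $\bar\mu$ and $\nu$, Lebesgue differentiation lets us replace $\bar w$ by $w$ in the limit. The variance displayed by Wang et al. corresponds to the last two terms of $V_N$ at $m=k$. The first term is label noise, which their formula includes only if their $b$ is read as the observed signed residual.

*Proof idea.* A crude pilot determines the sign of the drift at all but a polynomially small fraction of the pool. At the remaining points we refine the sign on larger and larger blocks, and finish with a polynomial correction. The sum of each refinement over a block has second moment nearly linear in the number of unresolved points. A small sample of blocks therefore estimates its total over the entire pool.

### 4.2 Attainment: One Batch of Nested Blocks

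*Tuning.* Discarding pool points beyond the first $\lceil k^{1/(2a)}\rceil$ leaves $\varepsilon$ unchanged and changes $k/m$ by $o(1)$. We assume this has been done, so all union bounds involve polynomially many events.

Choose an amplitude $A\in[\Lambda\varepsilon,\Lambda^2\varepsilon]$ and an integer degree $2\le q\le c_*\Lambda$, where $c_*$ is a small constant. Put
$$\kappa=\max(3,\lceil8^d\rceil),\qquad n_s=\lceil\Lambda^2\rceil\kappa^s.$$
Let $S$ be the largest index with $n:=n_S\le\Lambda/(24A^2)$. Since $\Lambda\varepsilon=\max\{(\Lambda/k)^{1/2},(\Lambda/m)^a\}$,
$$
k^a\le n\le k/24,\qquad S\asymp\Lambda,\qquad nA^2\asymp\Lambda,\qquad (n/m)^{\alpha/d}\le A.\tag{1}
$$

*Design.* Each window makes three sets of requests.

1. **Pilot.** Label the first $k_0=\lceil\sqrt k\rceil$ points. Call the other $m'=m-k_0$ points the working pool.
2. **Blocks.** Apply Lemma A.1 to the working pool with $\rho_s=(2n_s/(c_0m'))^{1/d}$. If its hypothesis fails in any window, output $0$. Otherwise it gives nested partitions $\Pi_{j,0},\dots,\Pi_{j,S}$ whose level-$s$ blocks have size in $[n_s,3n_s)$ and diameter at most $8\rho_s$. At level $s$, draw $J_s=\lceil k/(\Lambda^2n_s)\rceil$ blocks uniformly with replacement and label them completely.
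3. **Uniform sample.** Independently, label a uniform subset of the working pool of size $k_1=k-k_0-3\sum_sn_sJ_s$. Let $\mathcal I$ be the union of these subsets over the windows.

A label requested twice is reused. The budget is respected, and
$$k-k_1\le k_0+Ck/\Lambda+\tfrac92n\le k/2.\tag{2}$$

By (1), we can fix $\bar A=C_1A$ with $C_1$ so large that
$$
\operatorname{osc}_B\eta_j\le\tfrac12\bar A\,8^{-\alpha(S-s)}\quad(B\in\Pi_{j,s}),\qquad
n\bar A^2\ge\Lambda,\qquad 2Km\,e^{-n\bar A^2/6}\le N^{-1}.\tag{3}
$$

*Estimator.* Let $i$ index the working points of all windows. Write $\eta_i,g_i$ for the values at $X_i$, and put $b_i=|g_i|$, $\sigma_i=\operatorname{sign}g_i$, and $Z_i=Y_i-\eta_0(X_i)$.

Let $\hat\mu$ and $\hat\nu$ be the empirical novelty laws of the working points and the target sample. Set $w_i=\hat\nu(I)/\hat\mu(I)$ if $R_i$ lies in bin $I$, and $w_i=0$ if $R_i\notin\mathcal J$.

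Let $\tilde\eta_i$ average the window's pilot labels within distance $k^{-1/(4\alpha+2d)}$ of $X_i$, with value $\frac12$ if there are none. Put $\tilde g_i=\tilde\eta_i-\eta_0(X_i)$ and $\tau=k^{-a/4}$. The *flagged* set is $\mathcal F=\{i:|\tilde g_i|\le\tau\}$. The unflagged points contribute
$$
\hat\theta_1=\frac1{Km'}\sum_{i\notin\mathcal F}w_i|\tilde g_i|+\frac1{Kk_1}\sum_{i\in\mathcal I\setminus\mathcal F}w_i\operatorname{sign}(\tilde g_i)(Y_i-\tilde\eta_i).
$$

For the flagged points, split each level-$0$ block as evenly as possible into two colors. Each color then occupies at least a third of every block. Let $\hat\eta_{i,s}$ average the labels of the color *opposite* to $i$ in its level-$s$ block, and put $\hat g_{i,s}=\hat\eta_{i,s}-\eta_0(X_i)$.

Let $F_i$ be the statistic of Lemma A.2 computed from the variables $Y_t-\eta_0(X_i)$. Its set $I_\ell$ consists of the points of $i$'s *own* color in its level-$(S-\ell)$ block. Define $H_{i,-1}=0$,
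$$
H_{i,s}=\operatorname{sign}(\hat g_{i,s})Z_i\quad(0\le s<S),\qquad
H_{i,S}=\begin{cases}\operatorname{sign}(\hat g_{i,S})Z_i,&|\hat g_{i,S}|>2\bar A,\\ F_i,&\text{otherwise.}\end{cases}
$$
For a level-$s$ block $B$, the increment
$$T_B=\sum_{i\in B\cap\mathcal F}w_i(H_{i,s}-H_{i,s-1})$$
uses only the pilot and the labels in $B$. With $B_{j,s,u}$ the sampled blocks, put
$$
\hat\theta_2=\frac1{Km'}\sum_{j=1}^K\sum_{s=0}^S\frac{|\Pi_{j,s}|}{J_s}\sum_{u=1}^{J_s}T_{B_{j,s,u}}.
$$
The estimator $\hat D$ is twice the projection of $\hat\theta_1+\hat\theta_2$ onto $[-1,2]$.

**Proof of Theorem 4.1(i), (ii), and (iv).**

*Step 1: the good event.* Let $\mathcal G$ be generated by all covariates, the target sample, and the pilot labels. Let $E\in\mathcal G$ be the event that:

- the hypothesis of Lemma A.1 holds in every window;
- $|\tilde\eta_i-\eta_i|\le\tau$ for every $i$;
- $|\hat\mu(I)-\bar\mu(I)|+|\hat\nu(I)-\nu(I)|\le N^{-1/12}\bar\mu(I)$ for every bin.

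A ball of radius $\rho_s$ has mass at least $2n_s/m'$, so each count fails with probability at most $e^{-\Lambda^2/4}$. A pilot ball has expected count at least $c_0k^a$, and its smoothing bias is at most $Lk^{-a/2}$. Each pilot bound thus fails with probability at most $Ce^{-ck^{a/2}}$, by the Chernoff and Hoeffding inequalities. Since $\bar\mu(I)\ge cN^{-2/3}$, Bernstein's inequality bounds each bin failure by $Ce^{-cN^{1/6}}$. Hence $\Pr(E^c)\le1/N$. The bin conditions give
$$|w_i-\bar w(R_i)|\le CN^{-1/12},\qquad 0\le w_i\le C.\tag{4}$$

For the analysis, replace each $\hat\eta_{i,S}$ by its projection onto $[\eta_i-\bar A,\eta_i+\bar A]$. On $E$, Hoeffding's inequality and (3) show that this changes the output with probability at most $1/N$. The projected value still depends only on opposite-color labels. Now the first branch of $H_{i,S}$ always has the correct sign, and the second is used only if $b_i\le3\bar A$.

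In Steps 2–4, moments are conditional on $\mathcal G$, on the event $E$. For $b_i\le3\bar A$, Lemma A.2 applies by (3) and gives
$$
\|F_i\|_2\le\bar Ae^{Cq},\qquad |\mathbb EF_i-b_i|\le C\frac{\bar A}{q}\Big(1+\frac{qb_i}{\bar A}\Big)^{-\gamma-1}.\tag{5}
$$
Indeed, by (1) the last term in that lemma is at most $2\bar Ae^{-q}$ when $c_*$ is small. It is absorbed because $qb_i/\bar A\le3q$.

*Step 2: block increments.* Let $B$ have level $s$, and put $f=|B\cap\mathcal F|\le3n_s$. We claim that
$$\mathbb ET_B^2\le C\Lambda^2e^{Cq}f.\tag{6}$$
For $s=0$ this follows from $|T_B|\le Cf$.

For $s\ge1$, write $H_{i,s}-H_{i,s-1}=c_iZ_i+e_iF_i$. Here $|c_i|\le2$ and $e_i\in\{0,1\}$ depend only on opposite-color labels. If $e_i=0$ and $c_i\ne0$, one of the two estimated signs is wrong, so $b_i$ is at most the corresponding estimation error. If $e_i=1$, then $b_i\le3\bar A$. Therefore
$$|c_ig_i|\le2|\hat\eta_{i,s}-\eta_i|+2|\hat\eta_{i,s-1}-\eta_i|+6\bar A.$$
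Each estimation error has $L^2$ norm at most $\bar A+Cn_s^{-1/2}$, and $\bar A\le C\sqrt{\Lambda/n_s}$. With (5), this yields
$$\|c_ig_i\|_2+\|e_iF_i\|_2\le Ce^{Cq}\sqrt{\Lambda/n_s}.$$
Given the labels of one color, the terms $w_ic_i(Z_i-g_i)$ of the other color are independent and centered. Their sum has $L^2$ norm at most $C\sqrt f$. Thus
$$\|T_B\|_2\le C\sqrt f+Cfe^{Cq}\sqrt{\Lambda/n_s},$$
which proves (6).

*Step 3: flagged points.* Put $\varphi=|\mathcal F|/(Km')$. At a fixed level the $T_B$ are independent, and $|\Pi_{j,s}|/J_s\le m\Lambda^2/k$. Conditioning on the labels bounds the variance of that level's contribution to $Km'\hat\theta_2$ by
$$(1+m\Lambda^2/k)\sum_B\mathbb ET_B^2.$$
Summing standard deviations over the levels gives
$$\operatorname{Var}(\hat\theta_2)^{1/2}\le C\Lambda^3e^{Cq}\sqrt{\varphi/N}.\tag{7}$$

The means telescope to $\mathbb E\hat\theta_2=(Km')^{-1}\sum_{i\in\mathcal F}w_i\mathbb EH_{i,S}$. By independence of the colors,
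$$\mathbb EH_{i,S}-b_i=\Pr(|\hat g_{i,S}|\le2\bar A)\,(\mathbb EF_i-b_i).$$
Hence (5) gives
$$
\Big|\mathbb E\hat\theta_2-\frac1{Km'}\sum_{i\in\mathcal F}w_ib_i\Big|\le\frac{C}{Km'}\sum_i\frac{\bar A}q\Big(1+\frac{qb_i}{\bar A}\Big)^{-\gamma-1}.\tag{8}
$$

*Step 4: unflagged points.* Outside $\mathcal F$ the pilot sign equals $\sigma_i$. Put $u_i=w_i(b_i-|\tilde g_i|)\mathbf 1\{i\notin\mathcal F\}$, so that $|u_i|\le C\tau$. Then
$$
\hat\theta_1=\frac1{Km'}\sum_{i\notin\mathcal F}w_ib_i+\frac1{Kk_1}\sum_{i\in\mathcal I\setminus\mathcal F}w_i\sigma_i(Y_i-\eta_i)+\Big[\frac1{Kk_1}\sum_{i\in\mathcal I}u_i-\frac1{Km'}\sum_iu_i\Big].
$$
The bracket is centered, with variance at most $C\tau^2/N$. Extending the middle sum to all of $\mathcal I$ adds a term with second moment at most $C\varphi/N$.

*Step 5: transfer to the new window.* We return to unconditional expectations. On $E$, flagged points have $b_i\le2\tau$, so $\mathbb E[\varphi\mathbf 1_E]\le C\tau^\gamma$. For every $t>0$, the margin also gives
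$$
\bar{\mathbb E}(1+|g|/t)^{-\gamma-1}=(\gamma+1)\int_0^\infty\frac{\bar P(|g|\le tu)}{(1+u)^{\gamma+2}}\,du\le Ct^\gamma.
$$
The right side of (8) therefore has expectation at most $C(A/q)^{1+\gamma}$.

The weighted pool and the target sample give the same mass to each bin. Since $\Psi$ is Lipschitz,
$$\frac1{Km'}\sum_iw_i\Psi(R_i)=\frac1M\sum_l\Psi_{\mathcal J}(\tilde R_l)+O(N^{-2/3}).$$
Given all novelty indices, the variables $b_i-\Psi(R_i)$ are independent and centered, by (A1). So are the variables $\sigma_i(Y_i-\eta_i)$. By (4), replacing $w_i$ by $\bar w(R_i)$ in their averages costs $O(N^{-1/2-1/12})$ in $L^1$ on $E$.

Altogether, $\hat\theta_1+\hat\theta_2-\theta=L_N+\mathrm{Rem}$, where
$$
L_N=\frac1M\sum_l\big(\Psi_{\mathcal J}(\tilde R_l)-\theta\big)+\frac1{Km'}\sum_i\bar w(R_i)\big(b_i-\Psi(R_i)\big)+\frac1{Kk_1}\sum_{i\in\mathcal I}\bar w(R_i)\sigma_i(Y_i-\eta_i)
$$
and
$$
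\mathbb E\big[|\mathrm{Rem}|\mathbf 1_E\big]\le C(A/q)^{1+\gamma}+CN^{-1/2}\big(\Lambda^3e^{Cq}\tau^{\gamma/2}+\tau+N^{-1/12}\big).\tag{9}
$$

*Step 6: rates and the normal limit.* We have $\mathbb EL_N^2\le C/N$. The exceptional events cost $O(1/N)$ because $\hat D$ is bounded.

For $\gamma>0$, take $q=\lfloor c\Lambda\rfloor$ with $c$ so small that $e^{Cq}\le\tau^{-\gamma/4}$. The second term of (9) is then $o(N^{-1/2})$. The choice $A=\Lambda\varepsilon$ proves (i). For (iv), use the same $A$ with either $q=\lfloor c_\delta\Lambda\rfloor$ or $q=2$.

For (ii), take $A=t_k\Lambda\varepsilon$, where $t_k\le\Lambda$ tends to infinity so slowly that $\sqrt N(t_k\varepsilon)^{1+\gamma}\to0$. Then (9) is $o(N^{-1/2})$. Also $n\le k/t_k^2$, so $k_1/k\to1$ by (2). Given $\mathcal I$, group the terms of $L_N$ by observation. The resulting summands are independent, centered, and bounded by $C/N$. The three sums in $L_N$ are uncorrelated, so $4N\operatorname{Var}(L_N)=V_N+o(1)$. The Lindeberg–Feller theorem completes the proof. ∎

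### 4.3 Irreducibility: A Lower Bound under Exact Stationarity

Independent random heights would give each window a different value of $\int|g_j|\,dp_j$, violating (A1). We instead draw the heights in stages, and each stage cancels the error left by the previous one. It does so by mixing two laws with equal low moments. The mixing weight moves the mean absolute height but is nearly invisible in the labels.

**Proof of Theorem 4.1(iii).** Put $A=\Lambda\varepsilon$. Let $q$ be the least odd integer above $C_2\Lambda$, where $C_2\ge1$ is chosen in Step 4, and put $\xi=A/q\asymp\varepsilon$. Take $\pi_\pm$ from Lemma A.3 and write
$$\int|v|\,d\pi_\pm=\bar v\pm\delta,\qquad\delta\ge1/(600q).$$

*Step 1: geometry.* Let $\varrho=2^{-D/d}<\frac12$. Starting from $[0,1]^D$, repeatedly replace every cube by its $2^D$ corner cubes of relative side $\varrho$. All windows use the natural probability measure $p$ on the limiting Cantor set.

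A generation-$t$ cell has mass $\varrho^{td}$ and diameter $\sqrt D\varrho^t$, so the mass condition in (A3) holds. Distinct generation-$t$ cells are at distance at least $(1-2\varrho)\varrho^{t-1}$. Let $E_t$ be the generation-$t$ cell containing the origin, and call $G_t=E_t\setminus E_{t+1}$ a shell.

Let $t_0$ be the least integer with $\varrho^{t_0\alpha}\le A$. There are two cases.

- **Case I**, $\alpha\gamma<d$: let $t_1$ be the least positive integer with $\varrho^{t_1d}\le\xi^\gamma$.
- **Case II**, $\alpha\gamma\ge d$: let $t_1=1$.

For $0\le s<T$, *stage $s$* consists of the generation-$(t_0+s)$ cells in $G_{t_1+s}$. The number $T$ is fixed in Step 3. Every stage has
$$U=(2^D-1)2^{D(t_0-t_1-1)}$$
cells. In Case I, $U\asymp\xi^\gamma A^{-d/\alpha}$, and in Case II, $U\asymp A^{-d/\alpha}$. In both cases $k^c\le U\le Ck^{d/(2\alpha)}$.

Given heights $v_Q\in\operatorname{supp}\pi_+\cup\operatorname{supp}\pi_-$ and a number $|\zeta|\le c_1/2$, set $\eta=\frac12+f$, where $f(0)=0$ and
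$$
f=\begin{cases}
c_1\varrho^{(t_0+s)\alpha}v_Q&\text{on a stage-}s\text{ cell }Q,\\
c_1+\zeta&\text{on }G_0,\\
c_1\varrho^{t\alpha}&\text{on every other shell }G_t.
\end{cases}
$$
We have $|f|\le2c_1\varrho^{t\alpha}$ on $E_t$. Applying the separation bound to points in different shells, and to different cells of one stage, gives Hölder constant at most $4c_1(1-2\varrho)^{-\alpha}$. Fix $c_1\le1/16$ so that this is at most $L$.

*Step 2: margin and novelty.* In Case I take $\eta_0\equiv\frac12$. On stage $s$ we have $|g|\ge c\xi\varrho^{s\alpha}$, and on any other shell $G_t$ we have $|g|\ge c\varrho^{t\alpha}$. Since $\alpha\gamma<d$, it follows that $|g|^\gamma\ge c\,p(E_t)$ on every $G_t$. Considering the first shell that meets $\{|g|\le u\}$ gives $p(|g|\le u)\le Cu^\gamma$.

In Case II, take $\eta_0=\frac12$ on a subset of each stage-$s$ cell of relative mass $(\xi\varrho^{s\alpha})^\gamma$. Take $\eta_0=\frac14$ and $\eta_0=\frac34$ on two equal halves of the rest of the cell, and $\eta_0=\frac14$ outside the stages. Wherever $\eta_0\ne\frac12$ we have $|g|\ge\frac18$. For $u<\frac18$, the set $\{|g|\le u\}$ therefore lies in the chosen subsets of those stages with $c\xi\varrho^{s\alpha}\le u$. Its mass is again at most $Cu^\gamma$.

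In both cases (T) holds, the margin constant does not depend on $C_2$, and
$$
\int|g|\,dp=\theta_0+p(G_0)\zeta+\sum_{s<T}\omega\chi^s\sum_{Q\text{ in stage }s}(|v_Q|-\bar v).\tag{10}
$$
Here $\theta_0$ is deterministic and $\omega U\asymp A\xi^\gamma$. The ratio $\chi$ equals $\varrho^{\alpha+d}$ in Case I and $\varrho^{\alpha+d+\alpha\gamma}$ in Case II.

Up to a null set, the construction fixes a countable partition on whose pieces $g$ is constant. Since $p$ is atomless, there is a Borel index $r$ that is uniform on $\mathcal J$ conditionally on each piece. Use it in all windows, and let $\nu$ be uniform. Then $w=1$ and $\mathbb E[\,|g_j|\mid R\,]=\int|g_j|\,dp$. Thus all standing assumptions hold, with constant $\Psi$, provided that (10) has the same value in every window.

*Step 3: steering.* Put $\Delta=\omega U\delta$, so that $c\varepsilon^{1+\gamma}\le\Delta\le1$. Let $T=O(\Lambda)$ be the least integer with $\chi^T\le1/N$. For $\iota\in\{-1,1\}$, generate each window independently as follows.

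Start with the outstanding amount $z_0=\iota\Delta$. At stage $s$, if $|z_s|\le\Delta\chi^s$, draw the $U$ heights independently from the mixture of $\pi_+$ and $\pi_-$ for which
$$\mathbb E|v|=\bar v+\frac{z_s}{\omega\chi^sU}.$$
This mixture exists because the last fraction lies in $[-\delta,\delta]$. If $|z_s|>\Delta\chi^s$, draw them from $\pi_+$. Then update
$$z_{s+1}=z_s-\omega\chi^s\sum_{Q\text{ in stage }s}(|v_Q|-\bar v).$$
When $|z_s|\le\Delta\chi^s$, the new amount is conditionally centered, and Hoeffding's inequality gives
$$\Pr\big(|z_{s+1}|>\Delta\chi^{s+1}\mid z_s\big)\le2e^{-2U\chi^2\delta^2}.$$

Since $U\ge k^c$, all stages succeed in all windows with probability $1-o(1)$. In a successful window set $\zeta=z_T/p(G_0)$, and otherwise set $\zeta=0$. In either case $|\zeta|\le2/N$. On success, (10) telescopes to *exactly* $\theta_0+\iota\Delta$. With prior probability $1-o(1)$, the world is therefore admissible and
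$$D_{\rm cov}=2(\theta_0+\iota\Delta).\tag{11}$$

*Step 4: indistinguishability.* Put $n^\circ=\lceil2\Lambda/A^2\rceil$. If $A^2=\Lambda/k$, the budget prevents more than $n^\circ$ requests in any cell of a window. Otherwise $A=(\Lambda/m)^a$, and every stage cell has expected pool count at most $mA^{d/\alpha}=\Lambda/A^2$. By Chernoff's inequality, all these counts are at most $n^\circ$ with probability $1-o(1)$.

In each window, attach a list of $n^\circ$ conditionally independent labels to each stage cell, and a list of $k$ labels to $G_0$. Answer each new request with the next unused entry of the relevant list. On the other shells, generate labels from the known $\eta$. Since $\eta$ is constant on each of these sets, this simulates any sequential strategy outside an event of probability $o(1)$. The pools and the target sample are independent of the lists and of $\iota$, so it suffices to compare the lists.

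Encode a cell's labels by $y_t\in\{-1,1\}$. Given height $v$, their likelihood ratio against fair coins is $\prod_t(1+hvy_t)$ for some $0<h\le A/8$. Every mixture of $\pi_\pm$ has the same moments through order $q$ as $\pi_+$. Expanding in the orthonormal products of the $y_t$ shows that the two resulting list laws satisfy
$$
\mathrm{TV}^2\le\sum_{l>q}\binom{n^\circ}{l}h^{2l}\le\sum_{l>q}\Big(\frac{3e\Lambda}{64\,l}\Big)^l\le4^{-q}.\tag{12}
$$

Order the cells by window and then by stage. Given all earlier heights and lists, the next height is drawn from some mixture of $\pi_\pm$. By (12), the next list is within $2^{-q}$ of its law under $\pi_+$. By convexity, this remains true given only the earlier lists. Replacing one conditional law at a time shows that the stage lists are jointly within $KTU2^{-q}$ of a product law that does not depend on $\iota$. Choose $C_2$ so that this bound tends to zero.

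Finally, given all heights, replacing every $\zeta$ by $0$ changes $N$ Bernoulli means by at most $2/N$ each. The relative entropy is $O(1/N)$.

The two prior mixtures of the observed data are thus at total variation distance $o(1)$. By (11), under one of the priors, with probability at least $\frac12-o(1)$, the world is admissible and the estimator errs by at least $2\Delta$. Hence $\mathfrak R\ge c\varepsilon^{1+\gamma}$.

*Step 5: the parametric term.* Fix the same heights in all windows, and take $\zeta=\pm cN^{-1/2}$. Both worlds are admissible, and their walls differ by order $N^{-1/2}$. Only labels in $G_0$ have different laws, and at most $N$ of them are revealed. For small $c$ the relative entropy is at most $\frac12$. Pinsker's inequality and the same testing argument give $\mathfrak R\ge c'N^{-1/2}$. ∎

*Status.* Theorem 4.1 is proved under the assumptions of Section 3, with no nuisance-rate hypothesis. It neither uses nor proves the affinity estimate (2c).

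## 5 Beyond the Boundary: The Price of Labels and Pools

Both corollaries use the class constants of Theorem 4.1(iii).

**Corollary 5.1 (Random anchors).** *With MCAR anchors and any amount of additional unlabeled data, the minimax risk for every $\gamma\ge0$ and $1\le K\le k^\beta$ has order*
$$N^{-1/2}+\big(k^{-a}(\log k)^{a-1}\big)^{1+\gamma}.$$
*If $K\asymp N^\lambda$ with $0\le\lambda<1$, the parametric rate is attainable if and only if*
$$\gamma\ge\frac1{2a(1-\lambda)}-1.$$
*The normal limit of Theorem 4.1(ii) also applies at equality.*

*Proof.* Take $m=k$, so that $\varepsilon=k^{-a}\Lambda^{a-1}$. For $\gamma=0$, use (iv) with $\delta<\frac12-a$. Additional unlabeled data do not affect (iii), where the covariate laws are known. At equality, $\sqrt N\varepsilon^{1+\gamma}\asymp\Lambda^{-(1-a)(1+\gamma)}\to0$. ∎

At $\gamma=0$, this gives the conclusions of Propositions 6.7 and 6.8 of Wang et al. unconditionally and with the exact logarithm. It also decides the range they leave open for growing $K$: between $\gamma^\star$ and the displayed threshold, no $\sqrt N$ estimator exists.

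**Corollary 5.2 (Chosen anchors).** *For $\gamma>0$, we have $\mathfrak R(K,k,m)=O(N^{-1/2})$ if and only if*
$$
K\lesssim k^\gamma(\log k)^{1+\gamma}\qquad\text{and}\qquad
m\gtrsim\frac{N^{(1+\gamma^\star)/(1+\gamma)}}{(\log k)^{1+2\gamma^\star}}.
$$

*Proof.* Require each term in the definition of $\varepsilon$ to be $O(N^{-1/(2+2\gamma)})$, and use $1/(2a)=1+\gamma^\star$. ∎

The first condition limits how thinly labels may be spread over windows. It involves neither dimension nor smoothness, and it is automatic for fixed $K$. In the second, $\gamma^\star$ determines only how many unlabeled points are needed.

For example, take fixed $K$ and $(d,\alpha,\gamma)=(3,1,1)$. Random anchors give risk of order $N^{-2/5}(\log N)^{-8/5}$. The same number of chosen anchors gives $N^{-1/2}$ exactly when $m\gtrsim N^{5/4}/(\log N)^4$. At $d=13$ the pool exponent is $15/4$, so the requirement can be severe, and no labeling strategy reduces it.

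## 6 Conclusion

The error in learning the wall has three sources: the total number of labels, the number of labels in a single window, and the resolution of the unlabeled pool. Theorem 4.1 gives the exact order of each. Random anchors tie the pool to the label budget, which produces the threshold $\gamma^\star$. Choosing the anchors separates the two.

The result has limits. The novelty index is treated as observed, so the ratio-estimation error allowed by Wang et al. is not analyzed. Smoothness is the metric Hölder condition in (A3), and higher derivatives are not exploited. The lower bound uses a disconnected support, and smaller classes may be easier. The tuning uses the class parameters, and we do not claim that $V_N$ is the least possible variance. At $\gamma=0$, when $\varepsilon$ does not exceed $N^{-1/2}$ by a power of $k$, our bounds may differ by a factor of up to $\log^3k$.

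## Appendix A: Auxiliary Lemmas

**Lemma A.1 (nested blocks). [proven]** *Let positive integers $n_s$ and radii $\rho_s$, $0\le s\le S$, satisfy $n_s\ge3n_{s-1}$ and $\rho_s\ge8\rho_{s-1}$. Suppose that every closed $\rho_s$-ball centered at a point of a finite pool contains at least $n_s$ pool points. Then there are successively coarser partitions whose level-$s$ blocks have size in $[n_s,3n_s)$ and diameter at most $8\rho_s$.*

*Proof.* Start from singletons. When level $s$ is built, the old blocks have size at most $n_s$ and diameter at most $\rho_s$.

Choose a maximal set of pool points with pairwise distances greater than $3\rho_s$, and call them centers. An old block meets the $\rho_s$-ball of at most one center. If it meets one, assign it to that center. Otherwise assign it to a center within $3\rho_s$ of one of its points. Each resulting group contains at least $n_s$ points and lies within $4\rho_s$ of its center.

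Within each group, collect old blocks until their total size first reaches $n_s$, and repeat. Each new block has size below $2n_s$. Add the leftover, of size below $n_s$, to the last one. ∎

**Lemma A.2 (estimation at the crossing). [proven]** *Let $\kappa\ge3$, and let $I_0\supset\dots\supset I_S$ be finite sets with $|I_\ell|\ge n\kappa^{-\ell}/3$. Let $2\le q\le n\bar A^2$. There is a statistic $F$ of $(Z_t)_{t\in I_0}$ with the following property. Suppose the $Z_t\in[-1,1]$ are independent with means $g_t$, and some $|g|\le3\bar A$ satisfies $|g_t-g|\le\bar A8^{-\alpha\ell}$ for all $\ell$ and $t\in I_\ell$. Then*
$$
\|F\|_2\le\bar Ae^{Cq},\qquad
\big|\mathbb EF-|g|\big|\le C\frac{\bar A}q\Big(1+\frac{q|g|}{\bar A}\Big)^{-\gamma-1}+\bar A\Big(\frac{e^{Cq}}n+8^{-\alpha S}\Big),
$$
*where $C$ depends only on $(\alpha,\gamma,\kappa)$.*

*Proof. Step 1: a localized approximation.* Fix an integer $J\ge(\gamma+3)/2$. Let $h\asymp q$ be the largest odd integer with $2J(h-1)+2\le q$. Let $\mathcal K$ be the Jackson-type probability density on $[-1,1]$ proportional to $(T_h(u)/u)^{2J}$, where $T_h$ is the Chebyshev polynomial.

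The quantity $|T_h(u)|=|\sin(h\arcsin u)|$ is at most $\min(1,h|u|)$, and it is at least $2h|u|/\pi$ for $|u|\le1/h$. Hence $\mathcal K(u)\le Ch(1+h|u|)^{-2J}$.

On $[-1,1]$, put $P_0(x)=\int|x-u|\mathcal K(u)\,du$. Since $P_0''=2\mathcal K$, this is a polynomial of degree at most $q$. It is $1$-Lipschitz, takes values in $[0,1]$, and satisfies
$$0\le P_0(x)-|x|=2\int_{|x|}^1(u-|x|)\mathcal K(u)\,du\le Cq^{-1}(1+q|x|)^{-\gamma-1}.\tag{13}$$
By Bernstein's growth inequality, a polynomial of degree at most $q$ bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^q$ on the complex unit disc. Cauchy's estimate then gives
$$P(x):=4\bar AP_0\big(x/(4\bar A)\big)=\sum_{p\le q}c_px^p,\qquad |c_p|\le3^q(4\bar A)^{1-p}.\tag{14}$$

*Step 2: a generating function for resolution.* Put $W_{\ell,t}=\mathbf 1\{t\in I_\ell\}/|I_\ell|$ and $W_{-1,t}=0$. For complex $z$, define
$$W_t(z)=\sum_{\ell=0}^Sz^\ell(W_{\ell,t}-W_{\ell-1,t}),\qquad\mu(z)=\sum_tW_t(z)g_t.$$
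Then $|\mu(1)-g|\le\bar A8^{-\alpha S}$. The coefficient of $z^\ell$ in $\mu$ has modulus at most $C\bar A8^{-\alpha\ell}$. On $|z|=2^\alpha$ we thus have $|\mu(z)|\le C\bar A$, and $|P(\mu(z))|\le\bar Ae^{Cq}$ by (14).

For a polynomial $f$, let $\mathcal Tf$ be the sum of its coefficients of degrees $0,\dots,\lceil C'q\rceil$. For a large constant $C'$, Cauchy's estimate on $|z|=2^\alpha$ gives
$$|\mathcal T(P\circ\mu)-P(\mu(1))|\le\bar Ae^{-q}.\tag{15}$$
Cauchy's formula on $|z|=1/\kappa$ gives, for every polynomial $f$,
$$|\mathcal Tf|\le e^{Cq}\,\frac1{2\pi}\int_0^{2\pi}|f(e^{i\vartheta}/\kappa)|\,d\vartheta.\tag{16}$$

*Step 3: the statistic.* Let $U_0=1$, and set
$$
U_p(z)=\sum_{t_1,\dots,t_p\text{ distinct}}\ \prod_{u=1}^pW_{t_u}(z)Z_{t_u},\qquad F=\mathcal T\Big(\sum_{p\le q}c_pU_p\Big).
$$
On $|z|=1/\kappa$,
$$
s_1:=\sum_t|W_tg_t|\le8\bar A,\qquad
s_2:=\Big(\sum_t|W_t|^2\Big)^{1/2}\le\sum_\ell2\kappa^{-\ell}\sqrt{3\kappa^\ell/n}\le Cn^{-1/2}.
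$$
Expand $U_p$ in the orthogonal products of the centered variables $Z_t-g_t$. The coefficient for a set $I$ of size $u$ has modulus at most $\frac{p!}{(p-u)!}s_1^{p-u}\prod_{t\in I}|W_t|$. Since $p\le n\bar A^2$,
$$
\mathbb E|U_p|^2\le\sum_{u=0}^p\frac{s_2^{2u}}{u!}\Big(\frac{p!\,s_1^{p-u}}{(p-u)!}\Big)^2\le(s_1^2+ps_2^2)^p\le(C\bar A)^{2p}.
$$
With (14), (16), and Minkowski's inequality, this proves the bound on $\|F\|_2$.

The difference $\mu^p-\mathbb EU_p$ is a sum over tuples with a repeated index. It vanishes for $p\le1$, and otherwise
$$|\mathbb EU_p-\mu^p|\le\binom p2(4\bar A)^2s_2^2s_1^{p-2}\le p^2(C\bar A)^p/n.$$
Hence $|\mathbb EF-\mathcal T(P\circ\mu)|\le\bar Ae^{Cq}/n$, by (14) and (16). Combine this with (15), the Lipschitz property of $P$, and (13). The term $\bar Ae^{-q}$ is absorbed because $q|g|/\bar A\le3q$. ∎

**Lemma A.3 (matched moments away from zero). [proven]** *For every odd $q\ge3$, there are probability laws $\pi_\pm$ on $\{1/(600q)\le|v|\le1\}$ whose moments agree through order $q$ and for which*
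$$\int|v|\,d\pi_+-\int|v|\,d\pi_-\ge\frac1{300q}.$$

*Proof.* Put $y=\sin(\pi/(2q))$ and $W(x)=(x^2-y^2)T_q(x)$. The $q+2$ zeros of $W$ are simple. They are $\pm y$ and $x_i=\sin(i\pi/q)$ for $|i|\le(q-1)/2$. Let $\sigma$ give mass $1/W'(x)$ to each zero $x$. This even signed measure is a divided difference, so it annihilates polynomials of degree at most $q$.

We have $|W'(0)|\ge1/q$ and $|W'(\pm y)|=2y\ge2/q$. For $i\ne0$,
$$|W'(x_i)|=\frac{q(x_i^2-y^2)}{\sqrt{1-x_i^2}}\ge\frac{i^2}q.$$
Thus $\sigma$ has total variation norm at most $6q$.

In $\sum_{x>0}x/W'(x)$, the term at $y$ has modulus $\frac12$. The terms at $x_1,x_2,\dots$ alternate in sign and decrease in modulus. Since $x_1^2\ge3y^2$, the first has modulus at most $3/(2q\tan(\pi/q))\le3/(2\pi)$. Therefore
$$\Big|\int|x|\,d\sigma\Big|\ge1-\frac3\pi>\frac1{25}.$$

The normalized positive and negative parts of $\sigma$ have matching moments through order $q$, and their mean absolute values differ by at least $1/(75q)$. Every atom is $0$ or has modulus at least $1/q$. Apply the map $x\mapsto\frac12\big(x+\frac1{300q}\big)$ to both laws. It preserves moment matching, places the atoms in the stated set, and leaves a gap of at least $1/(300q)$. Let $\pi_+$ be the law with the larger mean absolute value. ∎
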